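# Optimal Schedules for Integrated Flows in a Data Center: Polynomial Complexity with Any Two Stores, Chaos with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-to-optimize methods for data centers train a shallow network to reproduce optimal schedules of data, heat, and electricity flows. This paper asks whether integrating these flows changes the complexity of the map being learned. Each flow has a store: the job queue, the thermal mass, and the battery. If any one store is absent, an optimal schedule over $T$ periods is a piecewise affine function of the initial store levels with polynomially many pieces. If all three are present, one optimal cooling decision can oscillate $2^{\Omega(T)}$ times as a single workload varies. This happens for a fixed plant with an undiscounted linear objective and small integer data that repeat every five periods. Every ReLU network of fixed depth and polynomial width then predicts that decision with $R^2\le 2^{-\Omega(T)}$. With suitable import limits the same plant evaluates any Boolean circuit, so its scheduling problem is P-complete. These lower bounds concern the optimal decisions: on the same instances, a small network attains near-optimal cost.

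## Nomenclature

| Symbol | Meaning |
|---|---|
| $t$ / $j$ / $T$ | Period index / cycle index / horizon |
| $u_t$ / $L_t$ | Arriving workload / base electric load |
| $Q$ / $w$ | Backlog allowed by the service agreement / penalty rate |
| $a$ / $k$ | Heat retention factor / heat removed per unit of cooling electricity |
| $q_t$ / $h_t$ / $E_t$ | Queue / stored heat / battery charge at the end of period $t$ |
| $r_t$ / $c_t$ / $b_t$ / $g_t$ | Processing / cooling / net charging / net import |
| $x_+$ / $x_-$ | $\max(x,0)$ / $\max(-x,0)$ |

## I. Introduction

A data center can shift its electricity demand in three ways: it can delay jobs, cool its halls in advance, or use a battery. Recent scheduling models combine such options and compute policies by optimization or learning [1]–[3]. Liu *et al.* [1] integrate all three. They train a network with three hidden layers to imitate optimal day-ahead decisions, and assess it by the coefficient of determination $R^2$. This presumes that the optimal schedule is a function which a small network can represent. We ask whether that remains true when the three flows are integrated.

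The solution of a parametric linear program is piecewise affine [4], and ReLU networks can represent such functions [5]. Results on shallow representations with unrestricted width [6] do not say whether a given solution map needs a large network. Exponentially many pieces occur in specially designed flow networks and polytopes [7]–[9], and general linear programming is P-complete [10]. Those constructions choose their constraints freely. A data center has three state variables, and its dynamics are fixed by physics.

The closest negative result is due to Nishimura and Yano [11], who obtain chaotic optimal paths in a dynamic linear program with a discounted objective. On the positive side, network flows obey monotone comparative statics [12], and generalized flows can be optimized in strongly polynomial time [13]. Neither property bounds the number of pieces, as the examples in [7] show. Table I summarizes the comparison.

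**Table I. Comparison with the Closest Results**

| Work | Problem class | Conclusion | Limitation for the present question |
|---|---|---|---|
| [7]–[9] | Designed networks and polytopes | Exponentially many pieces | Constraints are chosen freely |
| [10] | General linear programs | P-completeness | No fixed state dimension |
| [11] | Dynamic linear program | Chaotic optimal paths | Discounting is assumed |
| [12], [13] | Ordinary or generalized flows | Monotonicity, efficient solution | No bound on the pieces |
| This paper | Data center model of [1] | Polynomial with two stores; exponential and P-complete with three | Worst-case analysis |

The contributions are the following.

- We prove a polynomial bound on the number of pieces for every pair of stores. It allows arbitrary tariffs, import limits, heat leakage, and battery losses.
- We show that three stores force the optimal schedule to iterate a folding map. The queue and the thermal mass together generate the discounting that [11] assumes.
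- We deduce an exponential lower bound on the width of shallow predictors, and P-completeness for one fixed plant.

Several tools are borrowed. The lattice argument is due to Topkis [14]. Repeated folding by linear inequalities appears in [15], bounding networks by counting oscillations follows Telgarsky [16], and storing a computation in well-separated digits follows [17].

Section II states the model, and Section III gives the results. Section IV evaluates an exact example, and Section V concludes. The two-store bound is proved in the Appendix.

## II. Formulation of the Integrated Scheduling Problem

### A. Three-Store Formulation

Take one data center and one battery in the model of [1], omit the generators, and fix the integer variables. Measure work by the electricity it consumes, and heat by the work that produces it. The result is the linear program $\mathcal P$:

$$
\begin{aligned}
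\min\quad&\sum_{t=1}^T\big[\ell_t(g_t^+,g_t^-,b_t^+,b_t^-)+w(q_t-Q)_+\big]\\
\text{s.t.}\quad&q_t=q_{t-1}+u_t-r_t,\\
&h_t=ah_{t-1}+r_t-kc_t+o_t,\\
&E_t=E_{t-1}+\eta^+b_t^+-b_t^-/\eta^-,\\
&g_t^+-g_t^-=L_t+r_t+c_t+b_t^+-b_t^- .
\end{aligned}\tag{1}
$$

Here $\ell_t$ is the linear cost of trading and battery use, $o_t$ is idle heat, $k>0$, and $a,\eta^\pm\in(0,1]$. The queue is nonnegative, and every other variable lies in a given compact interval. Nonnegativity of the queue and of cooling is implicit in [1] and is imposed here. In the notation of [1], $a=1-\beta^{\rm loss}/C^{\rm dis}$ and $k=\beta^{\rm cool}\,\mathrm{COP}/\beta^{\rm heat}$.

### B. Two-Store Formulations

A *two-store problem* is $\mathcal P$ under one of three restrictions:

1. There is no battery: $b_t^\pm=0$.
2. There is no queue: $r_t=u_t$ and $q_t=0$.
3. There is no thermal storage: $h_t$ is held constant.

All three flows are still present in each case, and so are the import limits.

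## III. Complexity of the Optimal Schedule

### A. Any Two Stores

**Proposition 1.** Every two-store problem has an optimal schedule that is a continuous, piecewise affine function of the two initial store levels. It has $O(T^5)$ pieces when one level varies. If the feasible initial levels form a set with nonempty interior, it has $O(T^7)$ pieces when both vary. The implied constants are absolute.

The proof is in the Appendix. Varying the first workload is the same as varying the initial queue. Hence, when the queue is one of the two stores, a single hidden layer of $O(T^5)$ ReLU units represents the whole schedule exactly as a function of that workload.

The proof orients the two stores so that no elementary change of the controls raises both. This is impossible with three stores, because discharging the battery can either create heat through processing or remove it through cooling.

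### B. Three Stores Iterate a Folding Map

Fix $a\in(0,1]$ and $k$ with $a^2k\ge2$. For example, $k=4$ allows every $a\ge0.71$. Put

$$C=k+4,\quad R=(1+a)kC,\quad Q=2R-k,\quad \Lambda=a(k+1)>2,\quad \phi(x)=a\max(x,-kx).$$

The plant has a lossless battery, no idle power, and no export. Its only costs are imports and the penalty with $w=4$. Its base load is $C+1$, and its bounds are

$$r\in[0,R],\quad c\in[0,C],\quad b\in[-C-1,2C],\quad h\in[-2kC,0],\quad E\in[0,2C+2].$$

It starts from $q_0=h_0=E_0=0$. For this plant the integer variables of [1] can be chosen to fit any schedule. The results below therefore also hold for the original mixed-integer model.

Write the import limit as $r_t+c_t+b_t\le S_t$. Given offsets $d_1,\dots,d_n$, the horizon has $T=5n+5$ periods.

- Cycles $1,\dots,n$ have five periods each, with $u$ and $S$ as in Table II.
- Cycle $0$ precedes them and has only periods 2–5. Its period 2 has workload $\theta$ and $S=kC+2C+1$.
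- A closing period has $u=R$ and $S=0$.

The import price is a constant $\lambda_0$, except in period 3 of cycle 0, where it is $\lambda_0+1$. We take $\lambda_0=1$ if $a=1$. Otherwise we take $\lambda_0=0$, which corresponds to a prepaid contract.

**Proposition 2.** Define

$$x_1=kC-1-\theta,\qquad x_{j+1}=\phi(x_j)+d_j. \tag{2}$$

Suppose that $x_1\ge0$ and that $|x_j|\le1$ for $1\le j\le n+1$. Then every optimal schedule has the following property for $j=1,\dots,n$: the battery holds $C+x_j$ at the start of cycle $j$, and the cooling in period 1 of that cycle is $C-(x_j)_-$.

Periods 1 and 2 produce the fold. Extra charge buys pre-cooling, which permits more processing, which leaves less charge. The effect reverses once the chiller saturates. Periods 3 and 4 produce the discounting. A unit of work postponed to period 3 displaces a unit of cooling, and thereby displaces $\Lambda$ units of work from period 4.

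**Table II. Data and Schedule of Cycle $j$** (with $x=x_j$, $x'=x_{j+1}$, $s=s_j$)

| Period | $u$ | $S$ | $r$ | $c$ | $b$ | $q$ | $h$ | $E$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $0$ | $0$ | $x_+$ | $C-x_-$ | $-C-x$ | $R+s-\phi(x)$ | $\phi(x)/a-kC$ | $0$ |
| 2 | $0$ | $R+2C+2+d_j$ | $R-\phi(x)$ | $C$ | $C+2+x'$ | $s$ | $0$ | $C+2+x'$ |
| 3 | $Q$ | $-1$ | $s$ | $C-s$ | $-C-1$ | $Q$ | $(k+1)s-kC$ | $1+x'$ |
| 4 | $0$ | $R+3C$ | $R-\Lambda s$ | $C$ | $2C$ | $R-k+\Lambda s$ | $0$ | $2C+1+x'$ |
| 5 | $0$ | $-C-1$ | $0$ | $0$ | $-C-1$ | $R-k+\Lambda s$ | $0$ | $C+x'$ |

*Proof:* We give a feasible schedule and a dual certificate, and then use the certificate to constrain every other optimum.

*1) Feasible schedule.* Define backwards

$$\Lambda s_n=\frac{k(C+x_{n+1})}{k+1},\qquad \Lambda s_{j-1}=s_j+k+(x_j)_+-\phi(x_j). \tag{3}$$

We have $0\le\Lambda s_n\le 2(k+1)$, and $0\le k+x_+-\phi(x)\le k+1$ for $|x|\le1$. Since $\Lambda>2$, every $s_j$ lies in $[0,k+1]$. Use the schedule of Table II, with three exceptions.

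- In period 2 of cycle 0, take $(r,c,b)=(\theta,C,C+2+x_1)$. This gives $q=0$ and $h=-1-x_1$.
- In period 3 of cycle 0, take $r=0$, $b=-C-1$, and $c=C-[(k+1)s_0+a(1+x_1)]/k$. Here $c\ge2-3/k>0$, and the resulting state is the tabulated one.
- In the closing period, take $r=kc=\Lambda s_n$ and $b=-C-x_{n+1}$. The final state is $(q,h,E)=(Q,0,0)$.

Substitution verifies (1), with (3) joining the queue levels of consecutive cycles. The bounds follow from $|x_j|\le1$ and $(k+1)s_j\le(k+1)^2<kC$. The queue stays in $[0,Q]$.

*2) Multipliers.* Add to the objective, for each $t$, the terms

$$p_t(q_{t-1}+u_t-r_t-q_t)+\nu_t(ah_{t-1}+r_t-kc_t-h_t)+\mu_t(E_t-E_{t-1}-b_t)+\pi_t(L_t+r_t+c_t+b_t-g_t).$$

Let $\lambda_t$ be the import price, and set all multipliers with index $T+1$ to zero. Apart from the queue penalty, the variables have the coefficients

$$
\begin{gathered}
r_t:\ \pi_t+\nu_t-p_t,\qquad c_t:\ \pi_t-k\nu_t,\qquad b_t:\ \pi_t-\mu_t,\qquad g_t:\ \lambda_t-\pi_t,\\
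q_t:\ p_{t+1}-p_t,\qquad h_t:\ a\nu_{t+1}-\nu_t,\qquad E_t:\ \mu_t-\mu_{t+1}.
\end{gathered}\tag{4}
$$

Put $\kappa=1/(k+1)$ and $\rho_n=\rho^*=k\kappa/\Lambda$, and define

$$\Lambda\rho_{j-1}=\begin{cases}ka(1-\rho_j),&x_j<0,\\ 1-a(1-\rho_j),&x_j\ge0.\end{cases}\tag{5}$$

Let $\underline\rho=(1-a)/(ak)$ and $\bar\rho=1-1/\Lambda$, so that $0\le\underline\rho<1/2<\bar\rho$. The second branch of (5) is an increasing contraction that fixes $\underline\rho$ and sends $\bar\rho$ to $\rho^*$. Hence $\underline\rho<\rho^*<\bar\rho$. The first branch maps $(\underline\rho,\bar\rho)$ onto $(\rho^*,\bar\rho)$. All $\rho_j$ therefore lie in $(\underline\rho,\bar\rho)$. Using also $x_1\ge0$ and $a\Lambda>1$, we obtain

$$\rho_j>0,\qquad 1-\rho_j>1/\Lambda\ge\kappa,\qquad \rho_0<\rho^*<ka\kappa. \tag{6}$$

In cycle $j$, take the entries of Table III multiplied by $(1+1/k)\Lambda^{-j}$. The closing period counts as $j=n+1$. Then add $\lambda_0(1+1/k,\,1/k,\,1,\,1)$ to $(p,\nu,\mu,\pi)$ in every period. This cancels the constant price. Among the other coefficients it changes only those of the final state, and it preserves their signs.

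**Table III. Multipliers and Signs of the Coefficients** (with $\rho=\rho_j$)

| Period | $p$ | $\nu$ | $\mu$ | $\pi$ | Positive | Negative |
|---|---|---|---|---|---|---|
| 1, $x_j<0$ | $1$ | $a(1-\rho)$ | $\Lambda\rho_{j-1}$ | $\Lambda\rho_{j-1}$ | $r,E$ | $g$ |
| 1, $x_j\ge0$ | $1$ | $a(1-\rho)$ | $\Lambda\rho_{j-1}$ | $\Lambda\rho_{j-1}$ | $E^\dagger$ | $g,c$ |
| 2, $j\ge1$ | $1$ | $1-\rho$ | $\rho$ | $\rho$ | none | $g,c,h$ |
| 2, $j=0$ | $\rho+a\kappa$ | $a\kappa$ | $\rho$ | $\rho$ | $q$ | $g,c$ |
| 3 | $1$ | $\kappa$ | $\rho$ | $k\kappa$ | $b$ | $g^\ddagger,q$ |
| 4 | $1/\Lambda$ | $1/\Lambda$ | $\rho$ | $0$ | none | $c,b,h^\dagger$ |
| 5 | $1/\Lambda$ | $1/\Lambda$ | $\rho$ | $k$ | $r,c,b$ | $g,h$ |
| Closing | $1$ | $\kappa$ | $k\kappa$ | $k\kappa$ | $E$ | $g,q,h$ |

$^\dagger$Zero when $a=1$. $^\ddagger$Zero in cycle 0.

The listed signs follow from (4)–(6), and all unlisted coefficients vanish. In our schedule, each variable with a positive coefficient is at its lower bound. Each variable with a negative coefficient is at its upper bound, which for the queue means $Q$. Queue coefficients have magnitude at most $3<w$, so $Q$ is then the unique minimizer of the queue term. The schedule thus minimizes the Lagrangian term by term and is optimal.

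*3) Every optimum.* Any other optimal schedule also minimizes this Lagrangian. It therefore agrees with ours on every variable with a nonzero coefficient.

In period 2 of cycle 0, the values of $q$, $c$, and $g$ determine $b$. In every cycle, $b$ is determined in periods 3–5, and $h=0$ after period 5. This proves the claim about the battery for $j=1$.

Suppose that cycle $j$ starts with $h=0$ and $E=C+x_j$, and label its periods by superscripts.

- If $x_j<0$, the values of $r^{(1)}$, $E^{(1)}$, and $g^{(1)}$ give $c^{(1)}=C+x_j$.
- If $x_j\ge0$, then $c^{(1)}=C$. If also $a<1$, the values of $E^{(1)}$ and $g^{(1)}$ determine $r^{(1)}$.

Next, $c^{(2)}=C$ and $h^{(2)}=0$ determine $ar^{(1)}+r^{(2)}$. In all cases $r^{(1)}+r^{(2)}$ therefore has its tabulated value. Both imports are determined, so $E^{(2)}=C+2+x_{j+1}$. The cycle ends with $E=C+x_{j+1}$, which completes the induction. ∎

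### C. Limits of Learning the Schedule

Let $c^*(\theta)$ be the optimal cooling in period 1 of cycle $n$. By Proposition 2, it does not depend on how a solver breaks ties. A *sweep* is an interval of workloads that $c^*$ maps affinely onto its whole range. For a predictor $\hat c$ and uniformly distributed $\theta$, put

$$R^2=1-\mathbb E(\hat c-c^*)^2/\operatorname{Var}c^*.$$

**Proposition 3.** Let $n\ge3$, and let $\hat c$ have at most $M$ affine pieces.

(i) Let $a^2k\ge2$ and $m=\lfloor(n-1)/2\rfloor$. There are offsets and a workload interval of length $1/k$ on which $c^*$ makes at least $2^m$ sweeps. Its range has length at least $1/(k^2+k)$, and

$$R^2\le 6M\left(\frac{k}{k+1}\right)^{m}.$$

(ii) Let $a=1$, $k=2$, and $d_j=-1$ for all $j$, so that the data are integers and all full cycles are identical. On $\theta\in[10,11]$, the function $c^*$ has range $[5,6]$ and makes $F_{n-1}$ sweeps, where $F_i$ is the $i$th Fibonacci number. Moreover,

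$$R^2\le 32M\,2^{-\lfloor(n-1)/3\rfloor}.$$

*Proof:* Rescale $c^*$ affinely to a function $Z$ with range $[0,1]$, and rescale $\hat c$ in the same way to $\hat Z$. Suppose that some $\bar z\in[0,1]$ satisfies $|\mathbb E[(Z-\bar z)\mathbf 1_I]|\le\epsilon$ for every interval $I$.

Clipping $\hat Z$ to $[0,1]$ does not increase its error. Each sublevel or superlevel set of $\hat Z$ is a union of at most $M$ intervals. Integrating over the levels gives $\mathbb E[(\hat Z-\bar z)(Z-\bar z)]\le M\epsilon$. Expanding the squared error then yields

$$R^2\le 2M\epsilon/\operatorname{Var}Z. \tag{7}$$

(i) Let $x_1$ range over $[0,1/k]$, and write $l_j/k$ for the length of the range of $x_j$. Then $l_2=a$. For $2\le j<n$, choose $d_{j-1}$ to place the range of $kx_j$ as follows.

- If $l_j>1/(ak)$, place it at $[-l_j/(k+1),\,kl_j/(k+1)]$. Then $\phi$ folds both parts onto the same interval, and $l_{j+1}=akl_j/(k+1)$.
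- Otherwise place it at $[-l_j,0]$. Then $\phi$ stretches it, and $l_{j+1}=akl_j$.

Induction gives $1/(k+1)<l_j\le1$. The step $j=2$ is a fold. Every stretch is followed by a fold, because $a^2k^2>k+1$. There are thus at least $m$ folds.

Place the ranges of $x_n$ and $x_{n+1}$ so that both end at $0$. Both have length at most one, so Proposition 2 applies and gives $c^*=C+x_n$.

Each fold splits every sweep in the ratio $1:k$. The workload interval is therefore partitioned into at least $2^m$ sweeps, each of probability at most $(k/(k+1))^m$. In particular, $Z$ is uniform and has variance $1/12$. Take $\bar z=1/2$. A whole sweep contributes zero to $\mathbb E[(Z-\bar z)\mathbf 1_I]$. Each of the at most two partial sweeps contributes at most one eighth of its probability. Now apply (7).

(ii) Here $x_1=11-\theta$ and $x_{j+1}=f(x_j)$, where $f(x)=\max(x,-2x)-1$. Put $J_-=[-1,0]$ and $J_+=[0,1]$. The map $f$ sends $J_+$ onto $J_-$ with slope $1$, and $J_-$ onto $J_-\cup J_+$ with slope $-2$.

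For every $l$, the interval $[0,1]$ thus splits into cells that $f^l$ maps affinely onto $J_-$ or $J_+$. Exactly $F_l$ cells map onto $J_-$. Every cell has length at most $2^{-\lfloor l/2\rfloor}$. Since $c^*=6-(x_n)_-$, taking $l=n-1$ counts the sweeps.

Take $Z=(x_n)_-$ and $\bar z=1/3$. Start from the uniform law on $J_-$ or $J_+$. After $i$ steps the law is uniform on each of these intervals, and the mass $\alpha_i$ of $J_-$ obeys $\alpha_{i+1}=1-\alpha_i/2$. The mean of the negative part is $\alpha_i/2$, which is within $2^{-i}/3$ of $1/3$.

Put $K=\lfloor(n-1)/3\rfloor$ and use the cells with $l=2K$. The whole cells in an interval contribute at most $2^{-K}/3$, and the two partial cells at most $4\cdot2^{-K}/3$. So we may take $\epsilon=5\cdot2^{-K}/3$. For $n\ge3$, the mass $\alpha=\alpha_{n-1}$ lies in $[1/2,3/4]$. Hence $\operatorname{Var}Z=\alpha/3-\alpha^2/4\ge5/48$, and (7) applies. ∎

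Along a line of inputs, a layer of $W$ ReLU units splits each affine piece into at most $W+1$ pieces. An ensemble of $N$ networks with hidden widths $W_1,\dots,W_H$ therefore has $M\le N\prod_i(W_i+1)$. This holds even if the networks receive every price, workload, and import limit of the horizon.

With polynomial widths and ensemble size, any fixed positive $R^2$ thus requires depth $\Omega(T/\log T)$. The conclusion is independent of the training method and of the amount of data.

### D. Computational Complexity Analysis

The next result applies to predictors of any architecture. It uses the fact that evaluating a topologically ordered circuit of two-input NOR gates is P-complete under logarithmic-space reductions [18].

**Proposition 4.** Fix the plant and tariff with $a=1$ and $k=2$. For every NOR circuit with $N$ nodes, there are import limits over $O(N)$ periods and an encoding of the circuit input in $\theta$ such that $c^*=5$ if the output is true and $c^*=6$ otherwise. All numbers have $O(N)$ bits. Deciding whether an optimal schedule of this plant has a prescribed cooling value in a prescribed period is P-complete.

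*Proof:* Order the nodes topologically, with the output last, and put $\omega_i=16^{N-i}$. Form the integer $X=\sum_i X_i\omega_i$. The digit $X_i$ is $2$ for a gate, $1$ for a false input, and $0$ for a true input.

The instruction $(\tau,\Delta)$ subtracts $\Delta$ from $X$ if $X\ge\tau$. For $i=1,\dots,N-1$, execute

$$(2\omega_i,\ \omega_i)\quad\text{and then}\quad\Big(\omega_i,\ \omega_i+\sum_{\text{wires } i\to l}\omega_l\Big).$$

For $i=N$, execute only the first instruction.

By induction, when a gate is reached, all earlier digits are zero and its own digit counts its true inputs. Thus any node is false exactly when its digit is positive. In that case the two instructions clear the digit and decrement the digits of its successors. At the end, $X=1$ if the output is false and $X=0$ otherwise.

It remains to realize an instruction by (2), where now $\phi(x)=\max(x,-2x)$. The digits after position $i$ contribute at most $2\omega_i/15$, and $\omega_i\le\Delta\le17\omega_i/15$. Hence $Y=\phi(X-\tau)$ is at most $2\Delta/3$ when $X\ge\tau$, and at least $2\Delta/3$ otherwise. Writing $X'$ for the result of the instruction, both cases give

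$$\phi(Y-2\Delta/3)=2\tau-2\Delta/3-2X'.$$

For a scale $\delta>0$, the four offsets $-\delta\tau$, $-2\delta\Delta/3$, $-\delta(2\tau-2\Delta/3)$, and $0$ therefore produce

$$\delta X\ \mapsto\ \delta(X-\tau)\ \mapsto\ \delta(Y-2\Delta/3)\ \mapsto\ -2\delta X'\ \mapsto\ 4\delta X'.$$

Start from $x_1=\delta X$ with $\delta=4^{-4N}$. Each of the $2N-1$ instructions starts with $\delta\le16^{-N-1}$, and $X,\tau,\Delta<16^N$. The orbit therefore stays in $[-1,1]$.

Afterwards $X\in\{0,1\}$, and the three offsets $-\delta,-2\delta,0$ send $\delta X$ to $4\delta X$. Repeat them until $\delta=1$. Two final offsets of $-1$ give $x_n=X-1$ and $|x_{n+1}|=1$. Proposition 2 yields $c^*=5+X$.

The offsets do not depend on the circuit input, and all data are computable in logarithmic space. Membership in P follows from linear programming. ∎

Unless $\mathrm{NC}=\mathrm P$, no uniform circuit family of polynomial size and polylogarithmic depth can therefore predict this decision with error below $1/2$.

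## IV. Numerical Illustration

### A. Setup

The instance of Proposition 3(ii) has processing limit $24$, cooling limit $6$, battery capacity $14$, and base load $7$. A workload of $46$ arrives once per cycle. The gross import limits of a full cycle are $(7,44,6,49,0)$. Table IV is evaluated exactly from (2), without a solver. A workload change of $0.01$ moves the cooling of cycle 12 by $0.56$, more than half of its range.

**Table IV. Optimal Cooling in Period 1 of Cycle $j$**

| $j$ | 2 | 3 | 4 | 6 | 8 | 9 | 10 | 12 |
|---|---|---|---|---|---|---|---|---|
| $\theta=10.40$ | 5.60 | 5.80 | 5.40 | 5.20 | 5.60 | 5.80 | 5.40 | 5.20 |
| $\theta=10.41$ | 5.59 | 5.82 | 5.36 | 5.28 | 5.44 | 6.00 | 5.12 | 5.76 |

### B. Accuracy and Optimality

One network with the hidden widths $(256,1024,256)$ of [1] has $M<6.8\times10^7$. At $n=115$, that is, $T=580$, Proposition 3(ii) gives $R^2<0.01$ for every choice of weights.

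The cost behaves differently. The optimal cost is convex in $\theta$, and $p_1$ is a subgradient. By Table III and (6), $p_1$ varies by less than one. Interpolate linearly between optimal schedules at $M+1$ equally spaced workloads. By convexity, the result is feasible and costs at most $1/M$ more than the optimum. A predictor can thus be nearly optimal in cost while explaining almost none of the variance of a decision.

These findings do not contradict the 24-period experiments of [1], since the lower bounds are worst-case statements about longer horizons. They also concern day-ahead prediction from exogenous data. They do not cover a controller that observes the current store levels. The construction uses a lossless battery, and we have not determined what happens under random tariffs.

## V. Conclusions

This paper determined when the optimal schedule of the single-site model $\mathcal P$ has a description of polynomial size. The analysis shows that: i) any two of the queue, the thermal mass, and the battery give polynomially many affine pieces in the initial store levels; ii) all three together can give a chaotic schedule that no shallow network of polynomial width approximates; iii) scheduling one fixed three-store plant is P-complete. None of these lower bounds relies on integer variables. Since the cost remains easy to approximate on the hard instances, learned schedulers of integrated flows are better judged by feasibility and cost than by agreement with optimal decisions.

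## Appendix

### A. Preliminaries for the Two-Store Problem

For the three cases of Section II-B, take the state $z$ to be $(q,h)$, $(h,-E)$, and $(q,-E)$, respectively. In the last case, eliminate $c_t$ using the heat equation. Each problem becomes

$$V(z_0)=\min\sum_{t=1}^T[\gamma_t(v_t)+\psi_t(z_t)],\qquad z_t=Dz_{t-1}+v_t\in\mathbb R^2. \tag{8}$$

Here $D$ is a positive diagonal matrix, and $\gamma_t(v)$ is the least cost of producing the change $v$ in period $t$. The separable function $\psi_t$ enforces the bounds on the stores. If the queue is present, $\psi_t$ also includes $w(z^1-Q)_+$, and $D_{11}=1$. We write $e_1,e_2$ for the coordinate vectors.

The function $\gamma_t$ is convex and piecewise affine on a compact domain. Its pieces divide the domain into relatively open *faces*: vertices, edges, and two-dimensional cells.

**Lemma 1.** Each $\gamma_t$ has $O(1)$ faces, and each edge direction $\xi$ satisfies $\xi^1\xi^2\le0$.

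*Proof:* The controls of one period form the intersection of a box of bounded dimension with the power balance. Along an edge of this polytope, only two controls change. Every edge of $\gamma_t$ is parallel to the image of such an edge.

Without a battery, the nonzero images are parallel to $(-1,1)$, $(0,1)$, or $(-1,1+k)$. In the other two cases, both coordinates change only when cooling or processing is traded against the battery. The first coordinate then falls as $-E$ rises. ∎

From now on we use only the form (8) and the properties in Lemma 1. By linear programming duality, a feasible schedule is optimal exactly when there are vectors $y_t$, with $y_{T+1}=0$, such that

$$-y_t\in\partial\gamma_t(v_t),\qquad y_t-Dy_{t+1}\in\partial\psi_t(z_t). \tag{9}$$

Such a $y$ is a dual optimum, and $Dy_1$ is a subgradient of $V$ at $z_0$.

**Lemma 2.** Let $z_0=z^\circ+\theta e_i$. If $y$ and $y'$ are dual optima at $\theta<\theta'$, then their coordinatewise minimum is optimal at $\theta$, and their coordinatewise maximum is optimal at $\theta'$.

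*Proof:* In terms of convex conjugates, the dual objective is

$$\Psi_\theta(y)=\langle y_1,Dz_0\rangle-\sum_t\gamma_t^*(-y_t)-\sum_t\psi_t^*(y_t-Dy_{t+1}).$$

Increase the second argument of $\gamma_t^*$ along a generic line. Its gradient jumps along edges of $\gamma_t$, and the second coordinate of the gradient increases at each jump. By Lemma 1, the first coordinate does not increase. Hence $\gamma_t^*$ is submodular, and so is $y\mapsto\gamma_t^*(-y)$.

Each term of the last sum is a sum of convex functions of positively weighted differences, so it is also submodular. It follows that

$$\Psi_\theta(y\wedge y')+\Psi_{\theta'}(y\vee y')\ge\Psi_\theta(y)+\Psi_{\theta'}(y').$$

Both terms on the left must therefore be optimal. ∎

A store is *pinned* if it is at a bound or, for the queue, at $Q$. The faces of a store are these points and the open intervals that they delimit. The *pattern* of a schedule lists the faces containing all $v_t$ and $z_t^i$. Condition (9) depends only on the pattern.

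A *variation* of a pattern is a solution of $\dot z_t=D\dot z_{t-1}+\dot v_t$ in which each $\dot v_t$ is parallel to its face and each pinned coordinate of $\dot z_t$ is zero.

**Lemma 3.** Add $\sum_t\langle\beta_t,v_t\rangle$ to the objective. For $\beta$ outside finitely many hyperplanes, no optimal pattern has a nonzero variation with $\dot z_0=0$. The optimum is then unique, and it is affine on every convex set where $V$ is affine.

*Proof:* Such a variation can be followed in both directions, so the cost has derivative zero along it. Fixing one such variation for each pattern that has one excludes finitely many hyperplanes of $\beta$.

Two distinct optima would give such a variation on part of the segment joining them. Where $V$ is affine, convex combinations of optima are optimal, and uniqueness gives the last claim. ∎

The unique optimum is continuous and piecewise affine, since its graph is a finite union of closed polyhedra and the controls are bounded.

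It suffices to bound the pieces of $V$ for generic $\beta$. Indeed, choose generic $\beta\to0$ along which the finite set of optimal patterns is constant. The optimal map is then the same along this sequence, so it is also optimal at $\beta=0$. The unperturbed value is affine on the same pieces.

### B. Proof of Proposition 1

First let only one initial level $\theta$ vary. On an open interval with constant pattern, the derivative of the optimum is a variation. By Lemma 3, it is the only variation with its value of $\dot z_0$. This gives the following rule:

$$\text{if }D\dot z_{t-1}\text{ is parallel to the face of }v_t,\text{ then }\dot z_t=0. \tag{10}$$

Otherwise, cancelling the variation at period $t$ would produce a second one.

*1) Division into phases.* A pattern has an *anchor* at $\sigma$ in either of two cases:

- $v_\sigma$ lies in a two-dimensional cell.
- $v_\sigma$ lies on an edge, some later $v_{\sigma'}$ is not a vertex, and no store is pinned in periods $\sigma,\dots,\sigma'-1$.

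In the first case, the cell determines $y_\sigma$. In the second case, let $\xi$ and $\xi'$ be nonzero directions of the two faces. By Lemma 3, $D^{\sigma'-\sigma}\xi$ and $\xi'$ are linearly independent. Condition (9) fixes $\langle y_\sigma,\xi\rangle$ and $\langle y_{\sigma'},\xi'\rangle$. It also gives

$$y_\sigma=D^{\sigma'-\sigma}y_{\sigma'}+mwe_1,$$

where $m$ counts the periods in $[\sigma,\sigma')$ with queue above $Q$. Hence $y_\sigma$ is determined by a *label* consisting of $\sigma$, $\sigma'$, the two faces, and $m$. Including the first case, there are $O(T^3)$ labels.

For each label, take the convex hull of the parameters at which it occurs. At any point of this interval, Lemma 2 bounds $y_\sigma$ from both sides by the value of the label. So $y_\sigma$ is constant on the interval, for every dual optimum.

The endpoints of these intervals divide the parameter range into $O(T^3)$ open *phases*. Fix a phase. Let $\sigma^*$ be the least $\sigma$ among the labels whose intervals contain it, or $T+1$ if there is none. Throughout the phase, $y_{\sigma^*}$ is constant and there is no anchor before $\sigma^*$.

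*2) The stores move monotonically.* We claim that for $t<\sigma^*$, the derivative $\dot z_t$ is a nonnegative multiple of a coordinate vector. This holds for $t=0$. Suppose that $\dot z_{t-1}=\alpha e_i$ with $\alpha\ge0$. If $\dot v_t=0$, the claim passes to $t$.

Otherwise $v_t$ lies on an edge, since there is no anchor at $t$, and $\alpha>0$ by (10). By Lemma 3, some store is pinned at a period $t'\ge t$. Take the first such period. The controls $v_{t+1},\dots,v_{t'}$ are vertices, again because there is no anchor at $t$. Thus $\dot z_{t'}=D^{t'-t}\dot z_t$, and $\dot z_t$ has a zero coordinate.

If $\dot z_t$ is a multiple of $e_i$, then so is $\dot v_t$, and (10) gives $\dot z_t=0$. In every case, therefore,

$$\dot z_t^i=0,\qquad \dot v_t^i=-D_{ii}\alpha<0. \tag{11}$$

By Lemma 1, the other coordinate of $\dot v_t$ is nonnegative. This proves the claim.

Each store level before $\sigma^*$ is thus nondecreasing in the phase and changes face $O(1)$ times. The phase splits into $O(T)$ open *subphases* in which all these faces are constant.

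*3) The controls move monotonically.* Fix a subphase and a period $t<\sigma^*$. Let $t_0<t$ be the last period with a pinned store, or $0$ if there is none.

Whenever $v_t$ moves, the controls strictly between $t_0$ and $t$ are vertices, since otherwise there would be an anchor. Hence $\dot z_{t-1}=D^{t-1-t_0}\dot z_{t_0}$. The index $i$ in (11) is therefore the unpinned store at $t_0$, or the varying store if $t_0=0$. It is the same throughout the subphase.

It follows that $v_t$ travels along edges, with one fixed coordinate strictly decreasing whenever it moves. It never returns to a vertex that it has left, so it changes face $O(1)$ times. The subphase splits into $O(T)$ intervals on which the whole pattern before $\sigma^*$ is constant.

*4) Counting along one level.* On such an interval, the conditions (9) for $t<\sigma^*$ do not change, and neither does $y_{\sigma^*}$. The vectors $y_1,\dots,y_{\sigma^*}$ from one parameter can therefore be joined to the later dual vectors from any other parameter. So $V$ has a common subgradient on the interval and is affine there. The total number of intervals is $O(T^3)\cdot O(T)\cdot O(T)=O(T^5)$.

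*5) Counting in both levels.* Each two-dimensional piece of $V$ contains a bounded open set with constant pattern. We count the possible gradients $Dy_1$.

Let $\sigma$ be the first period whose control is not a vertex, or $T+1$ if there is none. Every earlier state ranges over an open set, so no earlier store is pinned. Hence $y_1=D^{\sigma-1}y_\sigma+mwe_1$ for some $0\le m\le T$. If $\sigma=T+1$, or if $v_\sigma$ lies in a two-dimensional cell, then $y_\sigma$ is determined.

Suppose instead that $v_\sigma$ lies on an edge with direction $\xi$. Form an auxiliary problem on periods $\sigma,\dots,T$, in which $\gamma_\sigma$ is replaced by its affine extension from this edge to a sufficiently long segment of the same line. This problem still has the properties in Lemma 1. Fix a line of initial states whose direction $e_i$ is not parallel to $\xi$.

Slide $z_{\sigma-1}$ along $D^{-1}\xi$ onto this line, and shift $v_\sigma$ so that $z_\sigma$ is unchanged. Condition (9) still holds with the same dual vectors. The open set projects onto an open set of the line, so $D_{ii}y_\sigma^i$ is one of the $O(T^5)$ slopes of the auxiliary value function. The edge also fixes $\langle y_\sigma,\xi\rangle$, and these two numbers determine $y_\sigma$.

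There are $O(T)$ choices of $\sigma$ and its face, and $O(T)$ choices of $m$. Thus $V$ has $O(T^7)$ pieces. By Lemma 3, the optimal schedule is affine on each of them. ∎
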